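# Instance-optimal mesoscale testing for low-rank Gaussian networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A mesoscale test compares two samples of networks on a prespecified set of node pairs, and may use the remaining data to gain power. We determine how much can be gained, separately for every low-rank alternative. We work in the Gaussian edge model with known variance and observed self-loops, with a hypothesis set that is a union of blocks of the adjacency matrix. We assume nothing about incoherence, eigengaps, signal strength or relative block sizes. The required sample size is given by a quadratic form in the tested difference, whose weights solve a matrix fixed-point equation driven by the remaining blocks. One polynomial-time test attains this sample size at every alternative, knowing only a bound on the rank, and has exact size whether or not the mean matrices have low rank. No test does better uniformly over the nearly orthogonal blockwise transformations of that alternative, even if it knows the alternative up to such a transformation and assumes low rank under the null. Both statements are non-asymptotic and hold up to a factor polynomial in the rank and the number of blocks, with no dependence on the number of nodes.

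## 1 Introduction

When two populations of networks are compared, the scientific question often concerns one part of the network, such as the connections between two brain systems. MacDonald, Levina and Zhu (2024) formalized this as *mesoscale* testing. They learn low-dimensional projections from edges outside the hypothesis set and then test the projected edges inside it. The test keeps its size when the low-rank model is wrong, and can gain power when it is right.

Their theory compares this test with an oracle projection test when the projections can be estimated accurately. This is the case, for example, for a hypothesis set of fixed size and a well-conditioned difference whose singular values dominate $\sqrt n$, where $n$ is the number of nodes. It leaves open the question that motivates the method: for a given pair of mean matrices, how much can the rest of the data help *any* test?

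We answer this question for Gaussian edges, low-rank means and hypothesis sets made of blocks. To each alternative $\Theta$ we attach a number $\lambda_*(\Theta)$, computed from a fixed-point equation. Up to a factor polynomial in the rank and the number of blocks, the following statements hold.

1. A sample size of $\lambda_*(\Theta)$, in units of the edge variance, suffices for a two-stage test that does not know $\Theta$ (Theorem 1).
2. The same sample size is necessary for any test that must detect all nearly orthogonal blockwise transformations of $\Theta$ (Theorem 2). Such a test may be told the Gram matrices of the latent positions in every group of nodes.
3. Relative to this benchmark, nothing is lost by holding the tested differences out of the learning stage, or by requiring validity without a low-rank model.

The formula shows that accurate estimation is far from necessary. Learned directions that are asymptotically orthogonal to the truth can reduce the sample size by a power of $n$. Even a rank-one difference has four regimes. The formula also shows that the *sum* of the two sample means can be indispensable, including for the global null hypothesis.

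We now turn to related work. For global two-sample network testing, Ghoshdastidar et al. (2020) obtain minimax separation rates, and Jin et al. (2025) find the optimal phase transition for degree-corrected mixed-membership models. Tang et al. (2017) and Brahma et al. (2026) test equality of latent positions and of leading subspaces. These papers do not address the value of untested edges. Kania et al. (2026) study optimal tests aided by predictions that are supplied to the analyst. Here the best attainable quality of the prediction is itself the unknown. Cai, Cai and Zhang (2016) estimate a missing block of a low-rank matrix from its complement, and Cai and Zhang (2018) give optimal rates for the singular subspaces of one unbalanced block. Our goal of optimality at each instance follows Valiant and Valiant (2017).

Apart from one term, our fixed-point equation is the Gaussian-prior state evolution for spiked matrix models (Lesieur et al., 2017; Reeves, 2020; Behne and Reeves, 2022; Guionnet et al., 2022). That theory takes limits with proportional group sizes and determines overlaps with the truth up to $o(1)$. Testing thresholds depend on overlaps as small as $n^{-1/2}$, which may coexist with arbitrarily strong components. Moreover, the null itself contains signal. Skeja et al. (2026) study this last difficulty for low-degree tests in other planted models.

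Section 2 describes the model and the test. Section 3 states the guarantees, Section 4 gives examples, and Section 5 discusses limitations. Extensions and proofs are in the appendices.

## 2 Mesoscale testing methodology

### 2.1 Notation

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\preceq$ for the positive semidefinite order. The letter $C$ denotes a universal constant that may change between appearances. Subscripts indicate dependence on other parameters. For $A\succeq0$, put
$$f(A)=A(I+A)^{-1}.$$

### 2.2 A Gaussian edge model

For $g=1,2$ we observe $m$ independent adjacency matrices on $n$ aligned nodes, with mean $\Theta^{(g)}$. Their entries, including the diagonal, are independent Gaussians with known variance $\sigma^2$. For undirected networks this applies on and above the diagonal. Let $\bar A^{(g)}$ be the sample means, and set
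$$\lambda=\frac{m}{2\sigma^2},\qquad \Theta^\pm=\Theta^{(1)}\pm\Theta^{(2)},\qquad Y^\pm=\sqrt\lambda\,(\bar A^{(1)}\pm\bar A^{(2)})=\sqrt\lambda\,\Theta^\pm+Z^\pm .$$
The pair $Y^\pm$ is sufficient, and $Z^+,Z^-$ are independent with standard Gaussian entries. We call $\lambda$ the sample size.

Fix a partition of the rows and a partition of the columns, and call the cells of both *groups*. For undirected networks there is a single partition of the nodes. Group $a$ has $n_a$ members. The groups cut $\Theta^+$ and $\Theta^-$ into *blocks*, and we identify each block with its transpose. We write $e:b\to a$ when the block $\Theta_e$ is oriented to have rows in $a$ and columns in $b$. A sum over $e:b\to a$ counts each block incident to $a$ once.

### 2.3 Mesoscale null hypotheses

The hypothesis set $\mathcal S$ is a collection of blocks of $\Theta^-$, and the null is
$$H_0:\ \Theta_e=0\quad\text{for all }e\in\mathcal S .$$
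Single node pairs, rows, rectangles and the whole network are special cases.

The *held-out* collection $\mathcal H$ is any collection of other blocks. By default it contains all of them, including those of $\Theta^+$. If only the difference has low rank, one may omit the blocks of $\Theta^+$, which is then unrestricted.

Let $\mathcal V_a\subseteq\mathbb R^{n_a}$ be the sum of the column spaces of $\Theta_e$ over $e:b\to a$ in $\mathcal S\cup\mathcal H$. Our only structural assumption on an alternative is
$$\dim\mathcal V_a\le d\quad\text{for every group }a. \tag{1}$$
It holds with $d=\operatorname{rank}\Theta^{(1)}+\operatorname{rank}\Theta^{(2)}$. Put $p=|\mathcal S\cup\mathcal H|$ and $N=2pd$, so that $\sum_a\dim\mathcal V_a\le N$. For a rectangle in a directed network, $p\le8$.

### 2.4 A softened projection test (Stage II)

Stage I will supply an orthogonal projection $P_a$ on $\mathbb R^{n_a}$ for each group. Define
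$$Q_a=P_a+n_a^{-1/2}I,\qquad w=\sum_{e\in\mathcal S}\operatorname{tr}\big(Q_aY_eQ_bY_e^\top\big),$$
where $e:b\to a$ has either orientation. Under $H_0$, given Stage I, $w$ is a known quadratic form in standard Gaussians. We reject when it exceeds its conditional $1-\alpha$ quantile.

With $Q_a=P_a$ this is the known-variance projection statistic of MacDonald et al. (2024). The added multiple of the identity retains power in directions that cannot be learned.

### 2.5 Learning projections from held-out blocks (Stage I)

Let $T=3(N+2)$. Draw independent noise arrays $G_1,\dots,G_T$ with the law of the noise, and let $\bar G$ be their average. On the held-out blocks, the arrays $T^{-1/2}Y+G_t-\bar G$ are $T$ independent copies of the data at sample size $\lambda/T$. This is standard Gaussian splitting (see Leiner et al., 2021).

The subroutine **Learn** takes three noisy copies $X_1,X_2,X_3$ of an $h\times k$ matrix. It computes the matrix $\hat V$ of the $\min(d,k)$ leading eigenvectors of $X_1^\top X_2+X_2^\top X_1$. It returns a right subspace $\operatorname{col}(\hat V)$ and a left subspace $\operatorname{col}(X_3\hat V)$.

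Each round below uses three fresh copies.

- **Round 0.** Apply Learn to each held-out block in both orientations. Let $\mathcal U_a^{(0)}$ be the sum of all returned subspaces that belong to group $a$.
- **Rounds $t=1,\dots,N+1$.** Let $U_b$ be an orthonormal basis of $\mathcal U_b^{(t-1)}$. For each $a$, apply Learn to the horizontal concatenation of $Y_eU_b$ over held-out $e:b\to a$. Let $\mathcal U_a^{(t)}$ be the sum of $\mathcal U_a^{(0)}$ and the returned left subspace.

Finally, $P_a$ projects onto $\mathcal U_a^{(N+1)}$. All these subspaces have dimension at most $2N$. The procedure is a blockwise relative of the noisy power method (Hardt and Price, 2014), with a number of rounds that does not depend on $n$.

## 3 Theoretical guarantees

### 3.1 The detection functional

Consider the following equations for positive semidefinite matrices $K_a\in\mathbb R^{n_a\times n_a}$:
$$K_a=f\Big(n_a^{-1/2}I+\frac{\lambda}{n_a}\sum_{e\in\mathcal H,\ e:b\to a}\Theta_eK_b\Theta_e^\top\Big). \tag{2}$$
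A *supersolution* is a positive semidefinite tuple satisfying (2) with $\succeq$ in place of equality.

**Proposition 1.** System (2) has a unique solution $K(\lambda)$, which is the limit of iteration from zero. It lies below every supersolution, increases with $\lambda$ and with $\mathcal H$, and satisfies $\tfrac12n_a^{-1/2}I\preceq K_a\preceq I$.

Informally, $x^\top K_ax$ is the fraction of a unit vector $x$ that can be learned. It is floored at about $n_a^{-1/2}$, the efficiency of a chi-square test that learns nothing. Define
$$\Psi(\lambda)=\lambda\sum_{e\in\mathcal S}\operatorname{tr}\big(K_a(\lambda)\,\Theta_e\,K_b(\lambda)\,\Theta_e^\top\big),\qquad \lambda_*(\Theta)=\inf\{\lambda:\Psi(\lambda)\ge1\}.$$
Under any alternative, $0<\lambda_*<\infty$. Since $\Psi(\lambda)/\lambda$ is nondecreasing,
$$\Psi(\lambda)\ge\lambda/\lambda_*\quad\text{for }\lambda>\lambda_*. \tag{3}$$

### 3.2 Results for learned projections

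**Theorem 1.** In the model of Section 2.2, the two-stage test has size $\alpha$ at every $\Theta$ satisfying $H_0$, of any rank. For $\alpha,\beta\in(0,1)$, it has power at least $1-\beta$ at every alternative satisfying (1) and
$$\lambda\ge C_{\alpha,\beta}\,N^{10}\,\lambda_*(\Theta).$$

The main step shows that Stage I reaches the solution of (2) in every signal direction at once.

**Proposition 2.** Assume (1), and run Stage I on independent copies of $(\sqrt{\lambda_0}\,\Theta_e+Z_e)_{e\in\mathcal H}$. Suppose that for each group $a$, the concatenation $G$ of the noise blocks $Z_e$, $e:b\to a$, satisfies
$$\mathbb E\exp(u^\top Gv)\le\exp(|u|^2|v|^2)\quad\text{for all }u,v. \tag{4}$$
Then, with $L=C_\beta N^2$ and with probability at least $1-\beta/2$,
$$x^\top K_a\big(\lambda_0/(3L^3)\big)\,x\le15L^2\,x^\top Q_ax\qquad\text{for all }a\text{ and }x\in\mathcal V_a .$$

Both directed and undirected Gaussian noise satisfy (4).

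### 3.3 A matching lower bound

A test that knows $\Theta$ exactly has nothing to learn, so a meaningful benchmark must hide something. We hide the orientation of the signal within each group. Let $\mathcal B(\Theta)$ consist of the parameters obtained by replacing each block in $\mathcal S\cup\mathcal H$ with
$$R_a\Theta_eR_b^\top,\qquad R_a\in\mathbb R^{n_a\times n_a},\qquad \|R_a^\top R_a-I\|\le\tfrac12n_a^{-1/4}.$$
Other blocks are unchanged. In an inner product latent space model, membership in $\mathcal B(\Theta)$ specifies each group's Gram matrix of latent positions up to this relative error.

**Theorem 2.** In the model of Section 2.2, let $\Theta$ be an alternative satisfying (1), and let $\varepsilon\in(0,1)$. Consider any test, possibly depending on $\Theta$, that has level $\alpha$ at all null parameters satisfying (1). If
$$\lambda\le C^{-1}(\varepsilon/N)^6\,\lambda_*(\Theta),$$
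then the infimum of its power over $\mathcal B(\Theta)$ is at most $\alpha+\varepsilon$.

Let $\lambda_{\rm opt}(\Theta)$ be the infimum of the sample sizes at which some level-$\alpha$ test has power at least $1-\beta$ throughout $\mathcal B(\Theta)$.

**Corollary 1.** If $\alpha+\beta<1$, every alternative satisfying (1) has
$$C_{\alpha,\beta}^{-1}N^{-6}\lambda_*(\Theta)\le\lambda_{\rm opt}(\Theta)\le C_{\alpha,\beta}N^{10}\lambda_*(\Theta).$$
This holds whether the level is required at all null parameters or only at those satisfying (1). The test of Section 2 attains the upper bound for all such $\Theta$ simultaneously.

For bounded rank and a bounded number of blocks, this determines the sample size up to a constant.

## 4 Examples

We consider directed networks and write $\Delta=\Theta^-$. For an $r\times c$ rectangle, define the *critical energy* $\mathcal E_*=\lambda_*\|\Delta_{\mathcal S}\|_F^2$. It always lies between $1$ and $(1+\sqrt r)(1+\sqrt c)$. The lower end is the rate for a known alternative. The upper end is attained when $\mathcal H$ is empty, and is the classical chi-square rate (Baraud, 2002).

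### 4.1 A rank-one difference

Let $\mathcal S$ be an $r\times r$ rectangle with $r\le n/2$, and hold out the other three blocks of $\Delta$. Let $\Delta=uv^\top$ for unit vectors $u,v$. Suppose each has squared mass $\omega\in(0,1/2]$ on the indices of the rectangle.

**Corollary 2.** Up to universal constants,
$$\mathcal E_*\asymp\min\Big\{r,\ \max\big(1,\ (r\omega)^{2/3},\ n\omega^2\big)\Big\}.$$

Take $r=n/2$ and $\omega=n^{-1/2}$. The critical energy is of order $n^{1/3}$, compared with $n$ for the chi-square test. At this threshold the entries of $K$ for the two tested groups are only of order $n^{-1/6}$. The two blocks adjacent to $\mathcal S$ have energy of order $n^{5/6}$, below the energy $n$ needed to detect either one alone. They nevertheless relay enough information from the opposite block to save a factor $n^{2/3}$ in sample size.

### 4.2 Using the pooled network

Suppose $\Delta$ vanishes outside the rectangle $\mathcal S$. If only difference blocks are held out, then $\mathcal E_*\asymp\sqrt{rc}$. Theorem 2 shows that no test based on $Y^-$ alone improves on this over $\mathcal B(\Theta)$, apart from the factor in $N$.

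Now also hold out the block of $\Theta^+$ on the same rectangle. Suppose its row and column spaces contain those of $\Delta_{\mathcal S}$, and its nonzero singular values $s_j$ satisfy $\lambda s_j^2\ge2\max(r,c)$. With only this block held out, (2) is diagonal in its singular bases. The smaller of the two entries belonging to $s_j$ satisfies $k\ge f(2k)$, so $k\ge1/2$. By monotonicity in $\mathcal H$, we get $\Psi(\lambda)\ge\lambda\|\Delta_{\mathcal S}\|_F^2/4$. Energy of constant order now suffices.

### 4.3 The global null hypothesis

Let $\mathcal S$ be all of $\Delta$, and hold out $\Theta^+$. The eigenvalues of $K$ solve $k_j=f(n^{-1/2}+\lambda s_j^2k_j/n)$, where $s_j$ are the singular values of $\Theta^+$. Thus $k_j\ge1/2$ if $\lambda s_j^2\ge2n$, and $k_j\le2n^{-1/2}$ if $\lambda s_j^2\le n/2$.

Let $\Pi$ and $\Pi'$ project onto the left and right singular vectors with $\lambda s_j^2\ge n$. Up to a universal constant, $\lambda_*$ is the smallest $\lambda$ for which
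$$\lambda\Big(\|\Pi\Delta\Pi'\|_F^2+\frac{\|\Pi\Delta\|_F^2+\|\Delta\Pi'\|_F^2}{\sqrt n}+\frac{\|\Delta\|_F^2}{n}\Big)\ge1 .$$
A component of the difference therefore needs energy $1$, $\sqrt n$ or $n$, according to whether two, one or neither of its directions is visible in the pooled network.

## 5 Discussion and future work

For low-rank Gaussian networks, equation (2) measures what the rest of the data can contribute to a mesoscale test. It also supports the two-stage design of MacDonald et al. (2024). Once the projections are propagated between blocks and softened, that design is optimal in the sense of Corollary 1.

Several limitations remain. The powers of $N$ are large and have not been optimized, so the results concern rates and are not practical sample size formulas. We have not evaluated the test numerically. The class $\mathcal B(\Theta)$ retains essentially only the second moments of the latent positions, and a test that exploits sparsity or discreteness can do better on smaller classes. Appendix A extends the upper bound to other noise laws, but we do not claim that it is sharp for sparse binary networks. Missing diagonal entries are also not covered, since without incoherence they can carry much of the signal.

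## References

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* 8.

Barbier, J. (2021). Overlap matrix concentration in optimal Bayesian inference. *Information and Inference* 10.

Behne, J. K. and Reeves, G. (2022). Fundamental limits for rank-one matrix estimation with groupwise heteroskedasticity. *AISTATS*.

Brahma, R., Agterberg, J. and Chen, Y. (2026). Two-sample hypothesis testing for subspace equality in network data. arXiv:2606.06482.

Cai, T., Cai, T. T. and Zhang, A. (2016). Structured matrix completion with applications to genomic data integration. *JASA* 111.

Cai, T. T. and Zhang, A. (2018). Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. *Annals of Statistics* 46.

Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields* 176.

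Fujisaki, M., Kallianpur, G. and Kunita, H. (1972). Stochastic differential equations for the non linear filtering problem. *Osaka Journal of Mathematics* 9.

Ghoshdastidar, D., Gutzeit, M., Carpentier, A. and von Luxburg, U. (2020). Two-sample hypothesis testing for inhomogeneous random graphs. *Annals of Statistics* 48.

Guionnet, A., Ko, J., Krzakala, F. and Zdeborová, L. (2022). Low-rank matrix estimation with inhomogeneous noise. arXiv:2208.05918.

Hardt, M. and Price, E. (2014). The noisy power method: a meta algorithm with applications. *NeurIPS*.

Jin, J., Ke, Z. T., Luo, S. and Ma, Y. (2025). Optimal network pairwise comparison. *JASA* 120.

Kailath, T. (1969). A general likelihood-ratio formula for random signals in Gaussian noise. *IEEE Transactions on Information Theory* 15.

Kania, L., Chakraborty, A., Kennedy, E., Wasserman, L. and Balakrishnan, S. (2026). Optimal inference with black-box predictions. arXiv:2608.10155.

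Leiner, J., Duan, B., Wasserman, L. and Ramdas, A. (2021). Data fission: splitting a single data point. arXiv:2112.11079.

Lesieur, T., Krzakala, F. and Zdeborová, L. (2017). Constrained low-rank matrix estimation: phase transitions, approximate message passing and applications. *Journal of Statistical Mechanics*.

MacDonald, P. W., Levina, E. and Zhu, J. (2024). Mesoscale two-sample testing for networks. arXiv:2410.17046.

Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications* 19.

Reeves, G. (2020). Information-theoretic limits for the matrix tensor product. *IEEE Journal on Selected Areas in Information Theory* 1.

Skeja, A., Gutiérrez Espinoza, D., Skerman, F. and Wein, A. S. (2026). Sharp low-degree thresholds for planted-vs-planted testing. arXiv:2606.05266.

Tang, M., Athreya, A., Sussman, D. L., Lyzinski, V., Park, Y. and Priebe, C. E. (2017). A semiparametric two-sample hypothesis testing problem for random graphs. *Journal of Computational and Graphical Statistics* 26.

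Valiant, G. and Valiant, P. (2017). An automatic inequality prover and instance optimal identity testing. *SIAM Journal on Computing* 46.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

## Appendix A Methodological extensions

### A.1 Unknown variance, binary edges and dependent edges

Assume only that the networks are independent, and identically distributed within each sample. Let $k_0=\lceil\log_2(1/\alpha)\rceil$ and suppose $m\ge T+k_0+1$. Form $T+k_0+1$ equal batches from each sample, discarding any remainder.

Use $T$ batches as the copies in Stage I. From the others, indexed by $j=0,\dots,k_0$, compute
$$w_j=\sum_{e\in\mathcal S}\operatorname{tr}\big(Q_aY_e^{(0)}Q_bY_e^{(j)\top}\big),\qquad j=1,\dots,k_0 .$$
Reject if every $w_j$ is positive. The procedure is scale invariant, so it does not use $\sigma$.

**Proposition 3.** This test has level $\alpha$ whenever the difference of one network from each sample, restricted to $\mathcal S$, is symmetric about zero in law. Suppose also that each network $A$ satisfies
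$$\mathbb E\exp\langle B,A-\mathbb EA\rangle\le\exp(\sigma^2\|B\|_F^2/2)\quad\text{for all matrices }B.$$
Then the power is at least $1-\beta$ whenever the mean matrices satisfy (1) and $m/(2\sigma^2)\ge C_{\alpha,\beta}N^{11}\lambda_*$.

The symmetry condition holds if the edges in $\mathcal S$ have the same joint law in both samples, whatever their dependence.

### A.2 Testing many blocks

In the Gaussian model, split the data into two independent copies. Run Stage I on all blocks of the first, and apply Stage II to disjoint hypothesis sets in the second. The $p$-values are independent given Stage I, so the Benjamini–Hochberg procedure controls the false discovery rate. Since $K$ increases with $\mathcal H$, each test keeps the guarantee of Theorem 1, with (1) and $N$ now referring to all blocks.

## Appendix B Technical proofs

We regard a tuple $(K_a)$ as a block-diagonal matrix and put $F=\bigoplus_an_a^{-1/2}I$. For blocks $D_e$, define
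$$\mathcal A(K)_a=\frac1{n_a}\sum_{e\in\mathcal H,\ e:b\to a}D_eK_bD_e^\top .$$
In each proof, $D_e$ is a stated multiple of $\Theta_e$. Since $f(A)=I-(I+A)^{-1}$, the function $f$ is operator monotone and operator concave. For $A,B\succeq0$ and $t\ge1$,
$$f(tA)\preceq tf(A),\qquad f(A+B)\preceq f(A)+(I+A)^{-1}B(I+A)^{-1}. \tag{5}$$
In particular, $f(A+\mu F)\preceq f(A)+\mu F$ for block-diagonal $A$ and $\mu\ge0$.

### B.1 Proof of Proposition 1

Take $D_e=\sqrt\lambda\,\Theta_e$, so that (2) reads $K=f(F+\mathcal AK)$. The iterates from zero increase, and stay below $I$ and below every supersolution. Their limit $K$ is a solution, and $K\succeq f(F)\succeq F/2$.

If $K'\ne K$ is another solution, let $t>1$ be minimal with $K'\preceq tK$. Then $K'\preceq f(t(F+\mathcal AK))\prec tK$, a contradiction. Finally, the solution for a larger $\lambda$ or $\mathcal H$ is a supersolution for a smaller one. ∎

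### B.2 Proof of Proposition 2

If $G$ satisfies (4) and $U,V$ are fixed matrices of ranks $k_1,k_2$, the usual net argument (Vershynin, 2018, Section 4.4) gives
$$\|U^\top GV\|\le C\|U\|\|V\|\sqrt{k_1+k_2+\log(1/\delta)} \tag{6}$$
with probability at least $1-\delta$.

**Lemma 1.** Apply Learn to $X_i=A+G_i\in\mathbb R^{h\times k}$, where the $G_i$ are independent and satisfy (4). Suppose $\operatorname{col}(A)\subseteq\mathcal V$ and $\dim\mathcal V\le d$. Put $\ell=k+d+\log(1/\delta)$. With probability at least $1-6\delta$, the projections $P_R,P_L$ onto the right and left subspaces satisfy:

(a) $\|A(I-P_R)\|^2\le C(\ell+\sqrt{\ell h})$;

(b) $f(AA^\top/h)\preceq C(P_L+\sqrt{\ell/h}\,I)$ as quadratic forms on $\mathcal V$.

*Proof.* Let $H=(X_1^\top X_2+X_2^\top X_1)/2$, and let $P_{\mathcal V}$ project onto $\mathcal V$. For unit $v$,
$$\big|v^\top Hv-|Av|^2\big|\le\tfrac12|Av|^2+\zeta,\qquad \zeta=\tfrac12\|P_{\mathcal V}(G_1+G_2)\|^2+\|G_1^\top G_2\| .$$
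By (6), $\|P_{\mathcal V}G_i\|^2\le C\ell$ and $\|G_1\|^2\le C(h+\ell)$. Conditionally on $G_1$, also $\|G_1^\top G_2\|\le C\|G_1\|\sqrt\ell$. Hence $\zeta\le C(\ell+\sqrt{\ell h})$.

If $k\le d$, (a) is trivial. Otherwise, the $(d+1)$st eigenvalue of $H$ is at most $\zeta$, because $\ker A$ has codimension at most $d$. A unit vector $v$ orthogonal to $\hat V$ therefore has $|Av|^2\le4\zeta$. This proves (a).

Part (b) is trivial if $h\le\ell$. Otherwise put $B=A\hat V$, $G=G_3\hat V$ and $X=B+G$. By (6), $\|G\|^2\le Ch$ and $\|P_{\mathcal V}G\|^2\le C\ell$. Thus $X^\top X\preceq C(B^\top B+hI)$, which gives $X(B^\top B+hI)^{-1}X^\top\preceq CP_L$. For $x\in\mathcal V$,
$$x^\top f(BB^\top/h)x=\big|(B^\top B+hI)^{-1/2}(X-G)^\top x\big|^2\le Cx^\top P_Lx+C\frac{\ell}{h}|x|^2 .$$
By (a), $AA^\top\preceq BB^\top+C\sqrt{\ell h}\,I$. Now apply (5). ∎

The next lemma lets the iteration cross an arbitrarily large spectral gap in one step. It is the reason no factor of $\log n$ appears. Write $s_k(\cdot)$ for the $k$th largest eigenvalue, taken to be zero beyond the dimension.

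**Lemma 2.** Let $\rho\ge1$ and $0<\eta\le1/2$, and let $k$ be at most the dimension. If $0\prec A\preceq B\preceq\rho A+\eta^2s_k(A)I$, then
$$B\preceq\rho\exp(9\eta)\big(A+4\eta^{-1}s_{k+1}(B)I\big).$$

*Proof.* Put $s=s_{k+1}(B)$. We may assume $s<\eta^2s_k(A)$, since otherwise the claim is immediate. Let $\mathcal X$ be spanned by the first $k$ eigenvectors of $A$, and $\mathcal Y$ by all but the first $k$ eigenvectors of $B$. Since $A\preceq B$, these spaces intersect trivially, so they are complementary.

Write $z=x+y$ with $x\in\mathcal X$ and $y\in\mathcal Y$, and let $|z|_A^2=z^\top Az$. Then $\sqrt s\,|x|\le\eta|x|_A$, so
$$|y|_A\le|y|_B\le\sqrt s\,|y|\le\sqrt s\,|z|+\eta|x|_A .$$
Consequently $|x|_A\le(|z|_A+\sqrt s\,|z|)/(1-\eta)$. Also $|x|_B\le(\sqrt\rho+\eta)|x|_A$. Hence
$$|z|_B\le(\sqrt\rho+2\eta)|x|_A+\sqrt s\,|z|\le\sqrt\rho\,\exp(4\eta)\big(|z|_A+2\sqrt s\,|z|\big).$$
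Square this and use $(u+v)^2\le(1+\eta)(u^2+v^2/\eta)$. ∎

*Proof of Proposition 2.* Take $D_e=\sqrt{\lambda_0}\,\Theta_e$. Compress all matrices to $\bigoplus_a\mathcal V_a$, whose dimension is $N_0\le N$. This commutes with solving (2), and $\mathcal A$ depends only on compressions. Let $P^{(t)}$ be the compressed projection onto $\bigoplus_a\mathcal U_a^{(t)}$, so that $P^{(t)}\succeq P^{(0)}$.

There are at most $N(N+2)$ calls to Learn. Apply Lemma 1 to each, conditionally on earlier rounds, with $\delta=\beta/(12N(N+2))$. All its conclusions hold with probability at least $1-\beta/2$. The rest of the proof is deterministic on this event, with $C_\beta$ sufficiently large.

*Step 1: what the rounds achieve.* After round 0, each input has at most $2pN\le N^2$ columns. Lemma 1(b) gives
$$f(\mathcal AP^{(t)})\preceq L(P^{(t+1)}+F),\qquad 0\le t\le N. \tag{7}$$
We claim that round 0 gives, for every held-out $e:b\to a$,
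$$n_b^{-1/2}D_eD_e^\top\preceq L\Big(\min(n_a,n_b)^{-1/2}D_eP_b^{(0)}D_e^\top+n_a^{1/2}I\Big). \tag{8}$$

Put $\ell_0=1+d+\log(1/\delta)$, and let $C_1$ be a large universal constant. Suppose first that $n_b\le C_1\ell_0n_a$. Lemma 1(a), applied to $D_e$, gives
$$D_eD_e^\top\preceq D_eP_b^{(0)}D_e^\top+C\ell_0^{3/2}\sqrt{n_an_b}\,I,$$
which implies (8).

Otherwise, apply Lemma 1(b) to $D_e^\top$. It gives $f(D_e^\top D_e/n_b)\preceq CP_b^{(0)}+\zeta I$ with $\zeta=C\sqrt{\ell_0n_a/n_b}\le1/4$. Considering $s\ge4\zeta n_b$ and $s<4\zeta n_b$ separately shows that
$$s\{f(s/n_b)-\zeta\}\ge\zeta s-8\zeta^2n_b\qquad\text{for all }s\ge0 .$$
Conjugating by $D_e$ therefore yields $D_eD_e^\top\preceq(C/\zeta)D_eP_b^{(0)}D_e^\top+8\zeta n_bI$. This again implies (8).

*Step 2: the algorithm dominates an auxiliary iteration.* Let $\theta=L^{-3}$, and define the increasing sequence
$$\Gamma_0=F+\mathcal AP^{(0)},\qquad \Gamma_{t+1}=\Gamma_0+\theta\,\mathcal Af(\Gamma_t).$$
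We show by induction that
$$f(\Gamma_t)\preceq5L^2(P^{(t+1)}+F),\qquad 0\le t\le N. \tag{9}$$
By (8), $\mathcal AF\preceq L\,\mathcal AP^{(0)}+pLF$. If $t=0$, or if (9) holds at $t-1$, then
$$\Gamma_t\preceq\Gamma_0+\mathcal A(P^{(t)}+F)\preceq(L+2)\mathcal AP^{(t)}+(pL+1)F .$$
Now (5), (7) and $p\le L$ give (9) at $t$.

*Step 3: contraction.* Put $J=(I+\Gamma_0)^{-1}$ and $E=FJ^{-1}$. If $n_a\le n_b$, then (8) gives $D_eD_e^\top\preceq L\sqrt{n_an_b}\,J_a^{-1}$. Hence
$$\|J_a^{1/2}D_eJ_b^{1/2}\|^2\le L\sqrt{n_an_b}.$$
By transposition this holds for all held-out blocks, so $\mathcal A(FJ)\preceq pLE$.

Suppose $\Gamma_{t+1}\preceq\rho\Gamma_t+\mu E$ with $\rho\ge1$ and $\mu\ge0$. The matrix $\tilde J=(I+\rho\Gamma_t)^{-1}$ satisfies $\tilde JJ^{-1}\tilde J\preceq\tilde J\preceq J$. Thus (5) gives $f(\Gamma_{t+1})\preceq\rho f(\Gamma_t)+\mu FJ$. We have proved
$$\Gamma_{t+1}\preceq\rho\Gamma_t+\mu E\quad\Longrightarrow\quad\Gamma_{t+2}\preceq\rho\Gamma_{t+1}+\theta pL\mu E. \tag{10}$$

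*Step 4: stabilization after $N$ steps.* Let $B_t=E^{-1/2}\Gamma_tE^{-1/2}$ and $\eta=1/(9N)$. We claim that for $0\le k\le N_0$,
$$B_{k+1}\preceq\exp(9\eta k)\big(B_k+4\eta^{-1}s_{k+1}(B_{k+1})I\big).$$
This is trivial for $k=0$. Assume it for some $k<N_0$, and put $\rho=\exp(9\eta k)\le3$. Since $12\theta pL\le\eta^3$, (10) gives
$$B_{k+2}\preceq\rho B_{k+1}+\eta^2s_{k+1}(B_{k+1})I .$$
Lemma 2 then proves the claim for $k+1$.

At $k=N_0$ the additive term vanishes, so $\Gamma_{N_0+1}\preceq3\Gamma_{N_0}$. By (10) with $\mu=0$, also $\Gamma_{N+1}\preceq3\Gamma_N$. Thus $K'=3f(\Gamma_N)$ satisfies
$$f\big(F+(\theta/3)\mathcal AK'\big)\preceq f(\Gamma_{N+1})\preceq K' .$$
It is a supersolution at sample size $\lambda_0/(3L^3)$. Proposition 1 and (9) complete the proof. ∎

### B.3 Proofs of Theorem 1 and Proposition 3

Stage I is independent of the tested blocks, which proves the size statement of Theorem 1.

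For power, suppose $\lambda_0>3L^3\lambda_*$. By Proposition 2 and (3), with probability at least $1-\beta/2$,
$$\sum_{e\in\mathcal S}\operatorname{tr}(Q_a\Theta_eQ_b\Theta_e^\top)\ge\frac1{225L^4\lambda_*}. \tag{11}$$
Condition on Stage I, and write $w=y^\top\Omega y$, where $y$ lists the independent tested entries. Since $\|Q_a\|\le2$ and $\|Q_a\|_F\le\sqrt{2N}+1$, we have $\|\Omega\|\le8$ and $\|\Omega\|_F^2\le CN^3$.

Let $\psi$ be $\lambda$ times the left side of (11). Then $w$ has mean $\operatorname{tr}\Omega+\psi$ and variance at most $2\|\Omega\|_F^2+32\psi$. Chebyshev's inequality, under the null and under the alternative, gives conditional power at least $1-\beta/2$ once $\psi\ge C_{\alpha,\beta}N^{3/2}$. With $\lambda_0=\lambda/T$, both requirements follow from $\lambda\ge C_{\alpha,\beta}N^{10}\lambda_*$. This proves Theorem 1.

For Proposition 3, condition on Stage I and batch 0. Under the null, the $w_j$ are independent and symmetric, so all are positive with probability at most $2^{-k_0}\le\alpha$.

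Under the alternative, each batch has sample size $\lambda_0\ge\lambda/(2(T+k_0+1))$. Its noise vector $(Z^+,Z^-)$ is sub-Gaussian with variance proxy one. It therefore satisfies (4) and has covariance at most $I$. Given Stage I, the mean $\psi$ of $w_j$ is $\lambda_0$ times the left side of (11), and its variance is at most $C(\psi+N^3)$. Chebyshev's inequality and a union bound finish the proof. ∎

### B.4 Proof of Theorem 2

We use two classical filtering identities. Let $H,V$ be random vectors with all moments finite, and let $\mathcal G$ be a $\sigma$-field. Let $B$ be a Brownian motion independent of $(H,V,\mathcal G)$. Let $\mathcal G_s$ be generated by $\mathcal G$ and the path $(uH+B_u)_{u\le s}$, and put $\bar H_s=\mathbb E[H\mid\mathcal G_s]$.

First, compare the law of these observations up to time 1 with the law in which the path is a Brownian motion independent of $\mathcal G$. The log-likelihood ratio is
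$$\int_0^1\langle\bar H_s,d\tilde B_s\rangle+\frac12\int_0^1|\bar H_s|^2ds,$$
where $\tilde B$ is a $(\mathcal G_s)$-Brownian motion under the first law (Kailath, 1969). Consequently, for any $\eta>0$,
$$\mathrm{KL}\le\tfrac12\mathbb E|\bar H_1|^2,\qquad \mathrm{TV}\le\mathbb P\Big(\int_0^1|\bar H_s|^2ds>\eta\Big)+\sqrt\eta+\frac\eta2 . \tag{12}$$
The second bound follows by stopping the stochastic integral and using $(1-1/x)_+\le\min\{1,(\log x)_+\}$.

Second, the filtering equation (Fujisaki et al., 1972) gives
$$\frac{d}{ds}\,\mathbb E\big|\mathbb E[V\mid\mathcal G_s]\big|^2=\mathbb E\|\operatorname{Cov}(V,H\mid\mathcal G_s)\|_F^2 . \tag{13}$$
Using a random amount of side information to reduce posterior correlations is a known device (Montanari, 2008; Eldan, 2020; Barbier, 2021). Here it will also make an inequality for a single node close on itself.

*Step 1: a prior.* Put $t_0=64N^2/\varepsilon$. Call a group *large* if $2\sqrt{n_a}\ge t_0$, and *small* otherwise. Let $O_a$ be an orthonormal basis of $\mathcal V_a$, with $d_a$ columns, and put $D_e=\sqrt\lambda\,O_a^\top\Theta_eO_b$.

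For large groups let $X_a$ be an $n_a\times d_a$ matrix of independent $\mathcal N(0,1/n_a)$ entries. For small groups let $X_a=O_a$. Generate the blocks in $\mathcal S\cup\mathcal H$ as
$$Y_e=X_aD_eX_b^\top+Z_e .$$
Other blocks have a fixed law and may be ignored.

For a large group, $\mathbb E\|X_a^\top X_a-I\|_F^2=d_a(d_a+1)/n_a$. By Markov's inequality, with probability at least $1-\varepsilon/4$, all groups satisfy $\|X_a^\top X_a-I\|\le\frac12n_a^{-1/4}$. The parameter then belongs to $\mathcal B(\Theta)$, since $X_aO_a^\top$ can be extended by an isometry from $\mathcal V_a^\perp$ onto $\operatorname{col}(X_a)^\perp$.

Setting the tested blocks to zero produces a mixture of null parameters satisfying (1). It suffices to bound the total variation between the two mixtures by $3\varepsilon/4$.

*Step 2: side information.* Let $\mathcal A^+$ be defined like $\mathcal A$, but summing over $\mathcal S\cup\mathcal H$. Put
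$$\Lambda_a=\sqrt{n_a}\,I+d\sum_{e\in\mathcal S\cup\mathcal H,\ e:b\to a}\frac{D_eD_e^\top}{n_b}.$$
Under both mixtures, reveal an independent exponential variable $\tau$ of mean 16. Also reveal the matrices $W_a=\tau X_a\Lambda_a^{1/2}+B^a_\tau$, where the $B^a$ are independent Brownian motions. This can only increase total variation.

From now on, expectations refer to the alternative mixture. Let $\bar X_a$ be the posterior mean given all data and side information. Define
$$M_a(\tau)=\mathbb E[\bar X_a^\top\bar X_a\mid\tau],\qquad M_a=\mathbb EM_a(\tau)\preceq I .$$

*Step 3: an inequality for one node.* We prove that every large group satisfies
$$M_a\preceq4\,\mathcal A^+(M)_a+20\,\Lambda_a/n_a . \tag{14}$$
Fix a unit vector $x$ and an index $i$ in group $a$. Write the $i$th row of $X_a$ as $\xi^\top/\sqrt{n_a}$, with $\xi=\gamma x+\xi^\perp$ and $\xi^\perp\perp x$. Then $\gamma$ is standard normal and independent of $\xi^\perp$.

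A distribution with mean $\mu$ has divergence at least $\mu^2/2$ from the standard normal. By exchangeability of the rows,
$$x^\top M_ax=\mathbb E\big(\mathbb E[\gamma\mid\text{data}]\big)^2\le2\,\mathrm I(\gamma;\text{data}), \tag{15}$$
where $\mathrm I$ is mutual information.

The data involving $i$ consist of its row of $W_a$, its self-loops in the undirected case, and a vector $y=\Phi\xi+z$. Here $\Phi$ stacks the matrices $X_bD_e^\top/\sqrt{n_a}$ over $e:b\to a$, with row $i$ deleted when $b=a$. Let $\mathcal F$ contain $\tau$ and all data not involving $i$.

Write $y=y'+y''$, where
$$y'=\gamma\Phi x+z',\qquad y''=\Phi\xi^\perp+z'',$$
and $z',z''$ are independent $\mathcal N(0,I/2)$ vectors. Reveal $y'$, $y''$ and $\xi^\perp$. The collection $\mathcal C=(\mathcal F,\xi^\perp,y'')$ is independent of $\gamma$. So the mutual information is at most the expected divergence, given $(\gamma,\mathcal C)$, of the remaining observations from their law at $\gamma=0$. These observations are conditionally independent, and we bound their contributions in turn.

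- The row of $W_a$ contributes $\mathbb E[\tau\gamma^2]\,x^\top\Lambda_ax/(2n_a)=8x^\top\Lambda_ax/n_a$.
- A self-loop in block $e$ contributes $\mathbb E(2\gamma x^\top D_e\xi^\perp+\gamma^2x^\top D_ex)^2/(2n_a^2)\le2|D_ex|^2/n_a^2$. The total over self-loops is at most $2x^\top\Lambda_ax/n_a$.
- By (12), $y'$ contributes at most $\mathbb E\big[\gamma^2\,|\mathbb E[\Phi x\mid\mathcal F,\xi,y',y'']|^2\big]$.

To bound the last term, fix $\xi$ and $\tau$. The pair $(y',y'')$ gives a linear Gaussian observation of each other row of $X_b$, with information matrix
$$\frac2{n_a}\sum_{e:b\to a}D_e^\top\big(\gamma^2xx^\top+\xi^\perp\xi^{\perp\top}\big)D_e\preceq u\Lambda_b,\qquad u=\frac{2|\xi|^2}{d}.$$
It can therefore be simulated by extending the side information from time $\tau$ to time $\tau+u$. Adding the data of an independent replacement for index $i$, and restoring the deleted coordinates, only increases the expected squared posterior mean. Thus the last term is at most
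$$\mathbb E\big[\gamma^2\,x^\top\mathcal A^+(M(\tau+u))_a\,x\big].$$
For fixed $u$, the exponential law gives $\mathbb E_\tau M(\tau+u)\preceq\exp(u/16)M$. Also
$$\mathbb E\big[\gamma^2\exp(|\xi|^2/(8d))\big]=\big(1-1/(4d)\big)^{-(d_a+2)/2}\le2 .$$
So $y'$ contributes at most $2x^\top\mathcal A^+(M)_ax$. Together with (15), this proves (14).

*Step 4: comparison with the fixed point.* Let $\kappa=C_2(N/\varepsilon)^6$ for a large universal constant $C_2$. The hypothesis of the theorem ensures $\kappa\lambda<\lambda_*$. Write $K=K(\kappa\lambda)$ in the bases $O_a$. Then
$$K=f(F+\kappa\mathcal AK),\qquad \sum_{e\in\mathcal S}\operatorname{tr}(K_aD_eK_bD_e^\top)\le1/\kappa . \tag{16}$$
The trace bound implies $\kappa(\mathcal A^+-\mathcal A)(K)_a\preceq K_a^{-1}/n_a\preceq2n_a^{-1/2}I$. Hence
$$F+\kappa\mathcal A^+K\preceq3(F+\kappa\mathcal AK).$$
Since $n_b^{-1}I\preceq2K_b$, we also have $\Lambda_a/n_a\preceq(F+2d\,\mathcal A^+K)_a$.

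Let $t$ be minimal with $M\preceq tK$. For small groups, $M_a=I\preceq t_0K_a$. For large groups, $M_a\preceq I$ gives $M_a\preceq2f(M_a)$. By (14) and (5),
$$M_a\preceq40\,f\big(F+(t+2d)\mathcal A^+K\big)_a\preceq120\max\Big\{1,\frac{t+2d}{\kappa}\Big\}K_a .$$
If $t>t_0$, the last coefficient is smaller than $t$, because $t_0>\max(120,2d)$ and $\kappa>240$. This contradicts minimality. Therefore
$$M\preceq t_0K. \tag{17}$$

*Step 5: total variation.* Let $\mathcal G$ contain the held-out blocks and the side information. Let $H$ list the signals $X_aD_eX_b^\top$ on the independent tested entries, and reveal them gradually as in (12). Put $\bar X_a(s)=\mathbb E[X_a\mid\mathcal G_s]$, and write
$$\mathbb E[X_aD_eX_b^\top\mid\mathcal G_s]=\bar X_a(s)D_e\bar X_b(s)^\top+\Xi_e(s).$$

The process $\sum_a\|\bar X_a(s)K_a^{-1/2}\|_F^2$ is a submartingale. By (17), its terminal mean is at most $t_0N$. By Doob's inequality, it stays below $4t_0N/\varepsilon$ with probability at least $1-\varepsilon/4$. On that event, (16) gives
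$$\sup_{s\le1}\sum_{e\in\mathcal S}\|\bar X_a(s)D_e\bar X_b(s)^\top\|_F^2\le\frac{16(t_0N/\varepsilon)^2}{\kappa}.$$

For the remainder, put $V=X_bD_e^\top$. Then $\Xi_e(s)$ is the sum of the $d_a$ conditional covariance matrices between corresponding columns of $X_a$ and $V$. After vectorizing,
$$\|\Xi_e(s)\|_F^2\le d\,\|\operatorname{Cov}(X_a,V\mid\mathcal G_s)\|_F^2 .$$
Fix $s$, and let $\phi(\tau)$ be the expected squared norm of $\mathbb E[V\mid\mathcal G_s]$ at side-information time $\tau$. Apply (13) in the variable $\tau$. Since $\Lambda_a\succeq\sqrt{n_a}\,I$,
$$\mathbb E\|\Xi_e(s)\|_F^2\le\frac{d}{\sqrt{n_a}}\,\mathbb E\phi'(\tau)\le\frac{d}{16\sqrt{n_a}}\,\mathbb E\phi(\tau)\le\frac{dt_0}{8}\operatorname{tr}(K_aD_eK_bD_e^\top).$$
The second inequality is integration by parts against the exponential density. The third uses $\mathbb E\phi(\tau)\le\operatorname{tr}(D_eM_bD_e^\top)$, (17), and $n_a^{-1/2}I\preceq2K_a$.

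Sum over $e\in\mathcal S$, integrate in $s$, and apply Markov's inequality. Combining the two parts, with probability at least $1-\varepsilon/2$,
$$\int_0^1|\bar H_s|^2ds\le\frac{32(t_0N/\varepsilon)^2+dt_0/\varepsilon}{\kappa}\le\frac{\varepsilon^2}{64},$$
provided $C_2$ is large enough. By (12), the total variation is at most $3\varepsilon/4$. ∎

### B.5 Proof of Corollary 1

The lower bound is Theorem 2 with $\varepsilon=(1-\alpha-\beta)/2$. The upper bound follows from Theorem 1 once we show that $\lambda_*(\Theta')\le1024\,\lambda_*(\Theta)$ for every $\Theta'\in\mathcal B(\Theta)$.

Use uncompressed matrices and $D_e=\sqrt\lambda\,\Theta_e$. Let $R=\bigoplus_aR_a$ produce $\Theta'$, and put $G=R^\top R$. Let $K'$ solve (2) for $\Theta'$, and set $\bar K=R^\top K'R$ and $\Gamma=F+\mathcal A\bar K$. Since $G$ and $RR^\top$ are at most $\frac32I$,
$$K'\succeq\tfrac23f(R\Gamma R^\top)=\tfrac23R(\Gamma^{-1}+G)^{-1}R^\top\succeq\tfrac49Rf(\Gamma)R^\top .$$
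Moreover, $\|G_a^{-1}-I\|\le n_a^{-1/4}$ and $F/4\preceq\bar K\preceq\frac32I$. Hence
$$f(\Gamma)\preceq\tfrac94G^{-1}\bar KG^{-1}\preceq\tfrac94(2\bar K+3F)\preceq32\bar K .$$
So $32\bar K$ is a supersolution for $\Theta$ at sample size $\lambda/32$. This gives $\Psi_\Theta(\lambda/32)\le32\,\Psi_{\Theta'}(\lambda)$. Take $\lambda=1024\,\lambda_*(\Theta)$ and apply (3). ∎

### B.6 Proof of Corollary 2

Put $n'=n-r$. By symmetry and uniqueness, (2) reduces to
$$x=f\Big(r^{-1/2}+\frac{\lambda\omega(1-\omega)y}{r}\Big),\qquad y=f\Big(n'^{-1/2}+\frac{\lambda(1-\omega)\{\omega x+(1-\omega)y\}}{n'}\Big).$$
With $z=\lambda\omega^2$, we have $\Psi=zx^2$. Three observations determine the threshold.

First, $\frac12r^{-1/2}\le x\le\min\{1,\,r^{-1/2}+z/(r\omega)\}$. Therefore
$$\frac z{4r}\le\Psi\le\min\Big\{z,\ \frac{2z}r+\frac{2z^3}{(r\omega)^2}\Big\}.$$

Second, if $\lambda\ge8n$, then $y\ge f(2y)$, so $y\ge1/2$. In this case $\Psi\ge\frac1{64}\min\{z,\,z^3/(r\omega)^2\}$.

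Third, if $\lambda\le\frac18\min(n,r/\omega^2)$, then $(2r^{-1/2},2n'^{-1/2})$ is a supersolution. In this case $\Psi\le4z/r\le1/2$.

The first two observations give the upper bound on $\mathcal E_*$, and the first and third give the lower bound. ∎
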